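# Securing Neural Cryptography of Depth at Least Three without Additional Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network that computes a cryptographic primitive on bits also answers real-valued queries, and the answers can reveal its key. Gerault, Hambitzer, Ronen and Shamir proved that three additional layers make every real query perfectly simulatable from one binary query. In the same model of exact real arithmetic, we obtain this guarantee with *no* additional layer, for every network with at least three hidden layers. The number of new neurons is linear in the size of the network, counting its wires. Two hidden layers can also be preserved, at polynomial cost, when the weights are polynomially bounded integers. For a single hidden layer, one more layer suffices, and we exhibit a three-neuron primitive that needs exponentially many neurons without it. Finally, we protect circuits of lookup tables with at least three levels by one additional layer that stays secure under every faithful rounding. This includes IEEE floating point on finite inputs, with any summation order.

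**Keywords:** Deep neural cryptography, secure implementation, perfect simulation, depth, floating point.

## 1 Introduction

Cryptographic primitives are specified on bits, while deep neural networks (DNNs) compute on real numbers. A DNN implementation therefore answers many queries about which the specification says nothing. Gerault, Hambitzer, Ronen and Shamir [6] showed how dangerous this is: their natural implementation of AES is correct on every binary plaintext, yet a few hundred slightly non-binary queries reveal its key.

Their main theorem provides a general defense. It places a sanitizing layer before the network, and a sanitizing layer and a masking layer after it. Any query to the resulting network can be answered exactly with one query to the binary primitive. For $n$ inputs and $m$ outputs, the price is three layers and $6n+3m$ neurons.

Depth measures the sequential cost of a DNN, so we ask how much of it security really requires. The answer is none, except in the shallowest networks.

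**Scaling the Whole Computation.** The layers in [6] are consecutive: the input is cleaned, the primitive is evaluated, and the result is masked. We start evaluating the primitive immediately on the unclean input. In parallel, we compute a public number $t\in[0,1]$ that vanishes unless the input is very close to a binary point $b$. Near $b$ the unclean values leak information, but they correctly indicate which neurons are active at $b$. We use this to rebuild the third layer as exactly $t$ times its value at $b$, without falling behind the original network. ReLU commutes with multiplication by $t$, so the later layers need no protection.

**Contributions.** Let $L$ be the number of hidden layers. Items 1–4 assume exact arithmetic, as does the theorem of [6].

1. Our main result secures every implementation with $L\ge3$ at the same depth. It adds $O(n+L+E)$ neurons, where $E$ counts the neurons and wires of the first three layers (Theorem 3).
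2. For $L=2$ and polynomially bounded integer weights, we preserve the depth with polynomial size (Theorem 4).
3. For $L=1$, one additional layer suffices (Corollary 1). It is necessary for subexponential size, even if the simulator makes polynomially many queries and has unlimited time (Theorem 1).
4. For $L\ge2$, a blackbox transformation that needs only a Lipschitz bound adds one layer and $3n+2m+L-1$ neurons (Theorem 2).
5. For circuits of lookup tables with at least three levels, one additional layer gives a single network that is secure both over the reals and in floating point (Theorem 5).

In particular, consider implementations with polynomially bounded integer weights, and require the secured network to have polynomial size. The optimal worst-case depth overhead is then one for $L=1$ and zero for every $L\ge2$.

## 2 Related Work

### Attacks on Neural Implementations

The attacks of [6] on unprotected AES were extended by K. Kim [8] and by S. Kim and Lee [9]. The latter also give a floating-point attack on the *protected* implementation, so a proof over the reals does not settle security on actual hardware.

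Within one fixed floating-point format, ReLU networks can compute exact thresholds (cf. [11]), and this already allows inputs to be sanitized. Such a defense depends on the precision. The network of Theorem 5 does not.

### Lifting Boolean Functions to Real Inputs

The closest earlier constructions come from learning theory. Daniely and Vardi [5] combine an approximate step with a subtracted mask, much as in [6]. Chen, Gollakota, Klivans and Meka [3] formulate this as a general lift that costs two layers, and use it to simulate real queries. They reduce the cost to one layer for "compressible" networks, at superpolynomial size.

| Construction | Applies to | Added layers | Added neurons |
|---|---|---|---|
| [6] | all networks | 3 | $6n+3m$ |
| [5], as stated in [3] | outputs in $[0,1]$ | 2 | polynomial |
| [3] | compressible networks | 1 | superpolynomial |
| Theorem 2 | $L\ge2$ | 1 | $3n+2m+L-1$ |
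| Theorem 3 | $L\ge3$ | **0** | $O(n+L+E)$ |
| Theorem 4 | $L=2$, small integer weights | **0** | polynomial |

The lifts of [3,5] must also remain informative on Gaussian inputs. Cryptographic correctness does not require this, and our networks do not provide it.

### Depth of ReLU Networks

Every ReLU network can be rewritten with two hidden layers [1], but that result gives no polynomial bound on the size. Our question concerns depth at polynomial size.

## 3 Preliminaries

### 3.1 Networks and Notation

We write $\sigma(x)=\max\{0,x\}$. The *depth* of a DNN is its number of hidden ReLU layers. Wires join consecutive layers only, and the output is an affine function of the last hidden layer. Affine combinations of neurons are free, because the next layer absorbs them.

By adding a constant input $x_0=1$, and one neuron per hidden layer that copies it, we can turn all biases into weights. This gives the *bias-free form*
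$$h^0(x)=(1,x),\qquad z^\ell=A^\ell h^{\ell-1},\qquad h^\ell=\sigma(z^\ell),\qquad \mathcal D=A^{L+1}h^L .$$
In this form, $w_\ell$ is the width of layer $\ell$ and $E_\ell$ is the number of wires entering it. Since $\sigma(tx)=t\sigma(x)$ for $t\ge0$, multiplying a layer by $t$ multiplies the output by $t$. We refer to this as *homogeneity*.

For $p\in\mathbb R^n$, let $\lfloor p\rceil$ be the binary vector whose $i$-th bit is 1 exactly when $p_i\ge1/2$.

### 3.2 The Threat Model

A primitive is a family $\mathcal B_k:\{0,1\}^n\to\{0,1\}^m$ indexed by a finite set of keys. An implementation is a family of DNNs $\mathcal D_k$ with a common architecture, whose weights may depend on $k$. It is *correct* if $\mathcal D_k=\mathcal B_k$ on binary inputs. The adversary makes adaptive queries in $\mathbb R^n$ and sees the exact outputs. We usually omit $k$. All bounds used in our constructions must hold for every key.

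**Definition 1 (Security).** An implementation $\mathcal F$ is *$q$-secure* if some key-independent deterministic procedure, given any $p\in\mathbb R^n$, returns $\mathcal F_k(p)$ after at most $q$ queries to $\mathcal B_k$, for every $k$.

If every single-query adversary can be perfectly simulated with $q$ queries, then $\mathcal F$ is $q$-secure. To see this, take the adversary that outputs $\mathcal F_k(p)$ and fix the coins of its simulator. Conversely, all our defenses have the following form, which gives the full conclusion of [6, Theorem 1].

**Lemma 1 (Perfect Simulation).** *Suppose that*
$$\mathcal F_k(p)=t(p)\cdot\mathcal B_k(\lfloor p\rceil)\qquad\text{for all }k,p,\tag{1}$$
*where $t$ is efficiently computable, independent of $k$, and equal to 1 on binary inputs. Then $\mathcal F$ is correct and 1-secure. For every efficient adversary $\mathcal A$ there is an efficient $\mathcal A'$, making the same number of queries, such that $\mathcal A^{\mathcal F_k}$ and $\mathcal A'^{\,\mathcal B_k}$ have identical output distributions for every $k$.*

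*Proof.* Correctness is immediate. $\mathcal A'$ runs $\mathcal A$ and answers each query with the right side of (1). For every choice of coins, the two executions of $\mathcal A$ coincide. ∎

### 3.3 Three Gadgets

Each of the following functions takes one layer:
$$\begin{aligned}
\mathtt{STEP}(x)&=3\big(\sigma(x-\tfrac13)-\sigma(x-\tfrac23)\big),\\
\mathtt{DIST}(x)&=3\sigma(x)-2\sigma(x-\tfrac12)+2\sigma(1-x)-2,\\
\mathtt{GATE}(g,y)&=\sigma(g+y)-\sigma(g).
\end{aligned}$$

$\mathtt{STEP}$ is taken from [6]. It has values in $[0,1]$, equals 0 for $x\le1/3$, and equals 1 for $x\ge2/3$.

$\mathtt{DIST}$ equals $-2x,\ x,\ 1-x,\ x-1$ on the four intervals cut out by $0,\frac12,1$. It vanishes on $\{0,1\}$ and is at least the distance from $x$ to $\{0,1\}$. For a public constant $K>0$, put
$$\mu(p)=K\sum_{i=1}^n\mathtt{DIST}(p_i),\qquad t(p)=\sigma(1-\mu(p)).$$
Then $0\le t\le1$, $t=1$ on binary inputs, and
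$$\|p-\lfloor p\rceil\|_\infty\le\mu(p)/K.\tag{2}$$

$\mathtt{GATE}$ is the usual two-ReLU threshold (see [10]) with a variable height $y$. It satisfies
$$\mathtt{GATE}(g,y)=\begin{cases}y&\text{if }g\ge|y|,\\0&\text{if }g\le-|y|,\\0&\text{if }y=0,\text{ for every }g.\end{cases}\tag{3}$$
The last case lets us use a control signal $g$ that is meaningless on most inputs.

## 4 An Exponential Lower Bound for One Hidden Layer

We first show that an additional layer is sometimes unavoidable. Fix an integer $M$. The *hidden hyperplane* primitive has keys $(w,\theta)\in\{-M,\dots,M\}^n\times\{0,\dots,nM\}$, and outputs 1 on $b$ exactly when $w\cdot b=\theta$. With $z=w\cdot p-\theta$, it has the correct three-neuron implementation
$$\sigma(z+1)-2\sigma(z)+\sigma(z-1).$$
As in the hidden corner example of [6], the key is stored in the weights.

The proof measures bends by second differences, as in model extraction [2], and isolates points by a random linear equation, in the spirit of [12].

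**Theorem 1.** *Let $n\ge2$, $q\ge1$ and $M\ge6q$. Every correct $q$-secure implementation of this primitive with one hidden layer has*
$$N\ \ge\ \frac{2^n}{12\,q\,(nM+1)}$$
*neurons.*

*Proof.* Since $\sigma(x)=(x+|x|)/2$ and there are finitely many keys, there is a finite set $\mathcal H$ of hyperplanes such that
$$\mathcal F_k(p)=a_k(p)+\sum_{H\in\mathcal H}c_k(H)\operatorname{dist}(p,H).$$
Here $a_k$ is affine, and for each $k$ at most $N$ coefficients $c_k(H)$ are nonzero.

*Each coefficient depends on few queries.* Given $H$, choose $x\in H$ and a nonzero normal $v$ such that the segment from $x-v$ to $x+v$ meets no other member of $\mathcal H$. Then
$$\mathcal F_k(x+v)-2\mathcal F_k(x)+\mathcal F_k(x-v)=2\|v\|_2\,c_k(H).$$
By security, a key-independent procedure $T_H$ computes $c_k(H)$ with at most $3q$ queries to $\mathcal B_k$.

*Each binary point forces a bend.* The key $o=(0,1)$ gives the zero function. For binary $b$, the key $[b]$ with $w_i=2b_i-1$ and $\theta=\sum_ib_i$ gives the indicator of $b$. This indicator is not affine on the cube, because $n\ge2$. Hence some $H_b\in\mathcal H$ has $c_{[b]}(H_b)\ne c_o(H_b)$.

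When run with key $o$, the procedure $T_{H_b}$ must query $b$, since otherwise its run with key $[b]$ would be identical. Therefore any one hyperplane equals $H_b$ for at most $3q$ points $b$.

*One key inherits many bends.* Let $Q_b$ be the set queried by $T_{H_b}$ with key $[b]$. Say that $w$ *isolates* $b$ if $w\cdot b'\ne w\cdot b$ for all $b'\in Q_b\setminus\{b\}$. A uniform $w\in\{1,\dots,M\}^n$ fails to isolate $b$ with probability at most $3q/M\le1/2$. So some $w$ isolates at least $2^{n-1}$ points. At least $2^{n-1}/(nM+1)$ of them share a value $w\cdot b=\theta$.

Let $k=(w,\theta)$. For each of these points, $\mathcal B_k$ agrees with $\mathcal B_{[b]}$ on $Q_b$, and so
$$c_k(H_b)=c_{[b]}(H_b)\ne c_o(H_b).$$
Thus $c_k$ and $c_o$ differ on at least $2^{n-1}/(3q(nM+1))$ hyperplanes. They can differ on at most $2N$, which proves the bound. ∎

For polynomial $q$, the choice $M=6q$ gives polynomially bounded weights and $N\ge2^n/\mathrm{poly}(n)$. The choice $M=\lceil2^{n/3}\rceil$ gives a single primitive with $N=2^{\Omega(n)}$ for all polynomial $q$.

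## 5 A Blackbox Defense with One Additional Layer

Our first defense leaves $\mathcal D$ untouched and does not sanitize its input. Let $\Lambda\ge1$ be a Lipschitz bound, in the maximum norm, for every output $\mathcal D_j$. The product over the layers of the largest $\ell_1$ row norms is such a bound. Set $K=4\Lambda$ and define
$$\mathcal F_j(p)=\mathtt{GATE}\big(4\mathcal D_j(p)-2,\ t(p)\big).$$

**Overhead.** We compute $\mu$ with $3n$ neurons beside the first layer of $\mathcal D$. One neuron in each of layers $2,\dots,L$ computes or copies $t$. The gates form one new layer of $2m$ neurons.

**Theorem 2.** *If $\mathcal D$ is correct and has depth $L\ge2$, then $\mathcal F$ satisfies (1). It has depth $L+1$ and $3n+2m+L-1$ additional neurons.*

*Proof.* Let $b=\lfloor p\rceil$. If $t=0$, the output is zero by (3). If $t>0$, then $\mu<1$, and (2) gives $|\mathcal D_j(p)-\mathcal D_j(b)|\le1/4$. The control signal is then at least 1 when $\mathcal D_j(b)=1$, and at most $-1$ when $\mathcal D_j(b)=0$. Since $t\le1$, (3) gives $\mathcal F(p)=t\,\mathcal D(b)=t\,\mathcal B(b)$. ∎

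## 6 Defenses with No Additional Layer

### 6.1 Overview

The previous gate works because the value being cleaned is a bit. A hidden neuron may take exponentially many values on binary inputs, so we cannot simply move that gate inside the network.

Instead, we write each neuron as a sum over its incoming wires, with every term switched by activation bits. This is a local version of the path expansion of ReLU networks [4]. Our second layer produces $t\,z^2(b)$. Our third layer then applies the activation bits of the original second and third layers *simultaneously*, which recovers the lost time.

We need one normalization. For $W\ge1$, call a bias-free network *$W$-bounded* if the following hold for all keys and all $\ell\le\min(L,3)$:

- every row of $A^\ell$ has $\ell_1$ norm at most $W$;
- for binary $b$, no coordinate of $z^\ell(b)$ lies in the open interval $(0,1)$.

This loses no generality. Choose $\gamma\in(0,1]$ no larger than any of the finitely many positive values of these coordinates. Multiply $A^1$ by $1/\gamma$ and $A^{L+1}$ by $\gamma$, which preserves the function, and then choose $W$. For integer weights $\gamma=1$ works. If all weights are multiples of $1/Q$ for an integer $Q$, then $\gamma=Q^{-3}$ works, so the normalization is efficient.

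### 6.2 The Transformation

**Algorithm 1 (Depth-Preserving Transformation).** The input is a $W$-bounded network of depth $L\ge3$. Set $K=4W^3$. The indices $i,j,r,s$ range over layers $0,1,2,3$ respectively.

1. **Layer 1.** Compute $h^1(p)$, $\mu(p)$, and
$$\alpha^0_i=\mathtt{STEP}(p_i),\qquad\alpha^1_j=\mathtt{STEP}(z^1_j(p)).$$
For the constant input, $\alpha^0_0=1$.
2. **Layer 2.** Compute $h^2(p)$ and $\alpha^2_r=\mathtt{STEP}(z^2_r(p))$. For each wire $i\to j$, compute
$$u_{ji}=\sigma(\alpha^1_j+\alpha^0_i-1-\mu).$$
3. **Layer 3.** For each wire $r\to s$, compute $v_{sr}=\mathtt{GATE}(g_{sr},y_r)$, where
$$y_r=\sum_{j,i}A^2_{rj}A^1_{ji}u_{ji},\qquad g_{sr}=4W^2\Big(z^3_s(p)-\tfrac12-W^3(1-\alpha^2_r)\Big).$$
Both arguments are affine functions of layer 2.
4. **Remaining layers.** Continue with the bias-free network, using $\sum_rA^3_{sr}v_{sr}$ in place of $h^3_s$.

**Overhead.** Layer 1 gains $5n+2w_1$ neurons, layer 2 gains $2w_2+E_1$, and layer 3 is replaced by $2E_3$ neurons. The bias-free form costs $L$ more. The weights of the first three layers are bounded by a polynomial in $n$ and $W$. The number of wires can grow quadratically.

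If the key is supplied through extra inputs, we apply the algorithm to the joint input. Binary key bits contribute nothing to $\mu$, so $t$ remains independent of the key.

### 6.3 Correctness and Security Proof

**Theorem 3 (Perfect Simulation at the Same Depth).** *Every correct implementation of depth $L\ge3$, with arbitrary real weights, can be transformed into an implementation of depth $L$ that satisfies (1). The result is therefore correct and perfectly simulatable with one binary query per real query. The number of additional neurons is at most*
$$5n+2w_1+2w_2+E_1+2E_3+L.$$

*Proof.* Normalize $\mathcal D$ and apply Algorithm 1. The neurons were counted above. Fix $p$, let $b=\lfloor p\rceil$ with $b_0=1$, and let $t=t(p)$. By homogeneity, it suffices to prove
$$\sum_rA^3_{sr}v_{sr}=t\,h^3_s(b)\qquad\text{for every }s.\tag{4}$$

*The case $t=0$.* Here $\mu\ge1$. Every $\alpha$ is at most 1, so every $u_{ji}$ vanishes, and hence so does every $y_r$. By (3), all $v_{sr}$ are zero, whatever the control signals are. This proves (4).

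*The case $t>0$.* Here $t=1-\mu$, and $\|p-b\|_\infty<1/(4W^3)$ by (2). The bound on the row norms gives, for $\ell\le3$,
$$\|z^\ell(b)\|_\infty\le W^\ell,\qquad\|z^\ell(p)-z^\ell(b)\|_\infty\le\tfrac14.\tag{5}$$
Let $\beta^\ell$ be the binary vector marking the positive coordinates of $z^\ell(b)$. Each coordinate of $z^\ell(b)$ is at most 0 or at least 1. Consequently $\alpha^0=b$, $\alpha^1=\beta^1$ and $\alpha^2=\beta^2$.

The argument of $u_{ji}$ equals $1-\mu$ if $\beta^1_j=b_i=1$, and is nonpositive otherwise. Thus $u_{ji}=t\beta^1_jb_i$, and
$$y_r=t\sum_jA^2_{rj}\,\beta^1_j\,z^1_j(b)=t\,z^2_r(b).$$
In particular, $|y_r|\le W^2$.

Next we use (5) to bound the parenthesis in $g_{sr}$:

- If $\beta^3_s=\beta^2_r=1$, it is at least $\frac34-\frac12=\frac14$.
- If $\beta^3_s=0$, it is at most $\frac14-\frac12=-\frac14$.
- If $\beta^2_r=0$, it is at most $(W^3+\frac14)-\frac12-W^3=-\frac14$.

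So $g_{sr}\ge W^2$ in the first case, and $g_{sr}\le-W^2$ in the other two. By (3),
$$v_{sr}=\beta^3_s\beta^2_r\,y_r=t\,\beta^3_s\,h^2_r(b).$$
Multiplying by $A^3_{sr}$ and summing over $r$ gives $t\beta^3_sz^3_s(b)=t\,h^3_s(b)$, which is (4). Hence the output is $t\,\mathcal D(b)=t\,\mathcal B(b)$, and Lemma 1 applies. ∎

The same argument gives the upper bound that matches Theorem 1.

**Corollary 1.** *Every correct implementation of depth one can be transformed into one of depth two that satisfies (1) and has at most $5n+2w_1+E_1$ neurons.*

*Proof.* Normalize, and compute only $\mu$, $\alpha^0$, $\alpha^1$ and $u$. In both cases of the preceding proof, $\sum_iA^1_{ji}u_{ji}=t\,h^1_j(b)$. Apply the output matrix to these sums. ∎

### 6.4 Two Hidden Layers

At depth two, $t$ is computed too late to be fed into a gate. We must form the product with $t=\sigma(1-\mu)$ directly from $\mu$, in one layer. A related task is solved in [3] by truncated inclusion–exclusion, at superpolynomial size. We use products of binomials, of the kind that describe switching components in discrete tomography [7]. Their exponentially many terms collapse to polynomially many distinct monomials.

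**Lemma 2.** *Let $R\ge1$ be an integer, $Z=\{-R,\dots,R\}$ and $f:Z\to\mathbb Z$. There is a depth-one network $G(z,\mu)$ with $O(R^3)$ neurons such that:*

1. *$G(z,\mu)=f(z)\,\sigma(1-\mu)$ for $z\in Z$ and $\mu\ge0$;*
2. *$G(z,\mu)=0$ for real $z\in[-R,R]$ and $\mu\ge4R^2+1$.*

*Its output weights are integers of absolute value at most $4^R\sum_v|f(v)|$.*

*Proof.* With $u$ and $v$ ranging over $Z$, expand the Laurent polynomial
$$P(X,Y)=\sum_vf(v)\prod_{u<v}(1-X^uY^{-1})\prod_{u>v}(1-X^{-u}Y)=\sum_{a,d}c_{a,d}\,Y^aX^d,$$
and define
$$G(z,\mu)=\sum_{a,d}c_{a,d}\,\sigma(az+d+1-\mu).$$
Each summand of $P$ has $2R$ binomial factors, which gives the bound on the coefficients.

Every monomial that occurs is a product of at most $2R$ terms $(X^{-u}Y)^{\pm1}$ with distinct $u$. Hence $|a|\le2R$ and $|d|\le R(R+1)$, so there are $O(R^3)$ neurons. Moreover, $az+d$ is a sum of at most $2R$ terms $\pm(z-u)$. It is therefore at most $4R^2$ for $z\in[-R,R]$, which proves item 2.

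For item 1, fix $z\in Z$ and $\mu\ge0$, and substitute $Y=X^z$. Every summand with $v\ne z$ vanishes through its factor $u=z$. What remains is
$$P(X,X^z)=f(z)\prod_{u\ne z}\big(1-X^{-|u-z|}\big),$$
which is $f(z)$ plus negative powers of $X$. The value $G(z,\mu)$ is the image of $P(X,X^z)$ under the linear map $X^e\mapsto\sigma(e+1-\mu)$. This map sends every negative power to zero, and sends 1 to $\sigma(1-\mu)$. ∎

**Theorem 4.** *Let $\mathcal D$ be a correct implementation of depth two. Suppose that $A^1$ and $A^2$ are integer matrices whose rows have $\ell_1$ norm at most an integer $W$. Then there is an implementation of depth two that satisfies (1) and has $3n+2Ww_1+O(W^6w_2)$ neurons. It can be constructed in time polynomial in $W$ and the description length of $\mathcal D$.*

*Proof.* Put $R=W^2$ and $K=3W(4R^2+1)$. The first layer computes $\mu$ and the staircases
$$\hat h_j=\sum_{v=0}^{W-1}\mathtt{STEP}(z^1_j(p)-v)\in[0,W].$$
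Then $\hat z=A^2\hat h$ has all its coordinates in $[-R,R]$, for every $p$. The second layer computes $G(\hat z_r,\mu)$ for each $r$, where $G$ is given by Lemma 2 with $f=\sigma$. The output matrix $A^3$ is applied to these values. With $b=\lfloor p\rceil$, it suffices to show that $G(\hat z_r,\mu)=t\,h^2_r(b)$.

If $\mu\ge4R^2+1$, both sides vanish. Otherwise, (2) shows that $z^1_j(p)$ is within $1/3$ of the integer $z^1_j(b)\le W$. Hence $\hat h=h^1(b)$ and $\hat z=z^2(b)$, and item 1 of the lemma gives the claim.

Finally, $P$ can be expanded one factor at a time, keeping $O(R^3)$ coefficients of $O(R)$ bits. This takes polynomial time. ∎

## 7 A Defense That Survives Rounding

The preceding constructions rely on exact cancellation, and we make no floating-point claim for them. For the natural implementations of [6], the idea of scaling by $t$ can be carried out without cancellation and with constant weights.

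### 7.1 The Arithmetic Model

**Definition 2 (Faithful Arithmetic).** Inputs and weights belong to a set $\mathbb F\subseteq\mathbb R$ that is closed under negation and contains $0,\frac14,\frac12,1,2,4$. An affine form is evaluated by multiplying along its wires, and then adding the products and the bias in any order and bracketing. Any intermediate result $x$ may be replaced by any $x'\in[-\infty,\infty]$ such that
$$x\ge c\Rightarrow x'\ge c\qquad\text{and}\qquad x\le c\Rightarrow x'\le c\qquad\text{for all }c\in\mathbb F.$$
The final result lies in $\mathbb F\cup\{\pm\infty\}$. ReLU is exact, and returns $+0$ on nonpositive arguments.

This covers exact real arithmetic and the IEEE formats under every rounding mode. It also allows stochastic rounding, fused operations and wider accumulators.

Our network contains a small key-free subnetwork that computes $t$. We assume that its rounding choices are independent of the key, and that the simulator can run it in the same arithmetic. All other rounding choices may be adversarial and may depend on the key.

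**Lemma 3.** *Let $0\le a\in\mathbb F$, $\lambda_j>0$ and $y_j\in[0,\infty]$. The computed value of $\sigma(a-\sum_j\lambda_jy_j)$ lies in $[0,a]$. It equals $a$ if all $y_j$ are zero, and equals 0 if some $\lambda_jy_j\ge a$.*

*Proof.* Bounds by $0$, $a$ and $-a$ survive rounding. By induction on the bracketing, a partial sum is at most $a$ if it contains the term $a$, and at most 0 otherwise. If it also contains a specified term that is at most $-a$, these bounds improve to $0$ and $-a$ respectively. If all $y_j$ vanish, every intermediate result is exactly 0 or $a$. ∎

### 7.2 The Construction

Consider a circuit with $d$ levels. Each gate $g$ reads $\kappa_g$ wires of the preceding level and sets its output wires by a lookup table, which may depend on the key. The outputs of the circuit are wires of level $d$. The natural implementation [6] has depth $d$ and up to $2^{\kappa_g}$ corner neurons per gate. We combine these corners with the classical dual-rail encoding of bits.

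**The scaling factor.** In this section $t$ is computed in layers 1 to 3, as follows:
$$r_i^0=\sigma(\tfrac12-p_i),\quad r_i^1=\sigma(p_i-\tfrac12),\quad e_i=\sigma(1-2r_i^0-2r_i^1),\quad t=\sigma\Big(1-\sum_i2e_i\Big).$$
It is then copied up to layer $d$.

**The gates.** For each wire $\omega$ and bit $\beta$ we define a set $Y(\omega,\beta)$ of neurons, which signal that $\omega$ carries $\beta$. For the $i$-th input wire this set is $\{r_i^\beta\}$.

A gate $g$ at level $\ell$, with inputs $\omega_1,\dots,\omega_\kappa$, receives one neuron in layer $\ell+1$ for each pattern $c\in\{0,1\}^\kappa$:
$$y_{g,c}=\sigma\Big(a-\sum_{y\in U(g,c)}4y\Big),\qquad U(g,c)=\bigcup_{i=1}^{\kappa}Y(\omega_i,1-c_i).$$
Here $a=1$ for $\ell<d$, and $a=t$ for $\ell=d$. For an output wire $\omega$ of $g$, the set $Y(\omega,\beta)$ consists of those $y_{g,c}$ for which the table assigns $\beta$ to $\omega$ on pattern $c$. For each output wire $\omega$ of the circuit, the network returns the sum of the neurons in $Y(\omega,1)$.

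### 7.3 Correctness and Security Proof

**Theorem 5 (Perfect Simulation under Rounding).** *Let $\mathcal B$ be computed by such a circuit with $d\ge3$. The network above has depth $d+1$ and $3n+d-2+\sum_g2^{\kappa_g}$ neurons. In every faithful arithmetic and for every $p\in\mathbb F^n$, its output is exactly $t\cdot\mathcal B(\lfloor p\rceil)$, where $t$ is the computed scaling factor. On binary inputs $t=1$. The network is therefore correct and perfectly simulatable in the model of Section 7.1.*

*Proof.* The depth and size follow from the construction. Let $b=\lfloor p\rceil$. Faithfulness gives $r_i^{1-b_i}=0$, and Lemma 3 gives $0\le t\le1$. If $p$ is binary, then $r_i^{b_i}=\frac12$, so the lemma gives $e_i=0$ for all $i$, and $t=1$.

If $t=0$, the lemma forces all neurons of the last layer to zero, as required.

Suppose that $t>0$. If some $r_i^{b_i}$ were at most $\frac14$, the three terms of $e_i$ would be $1$, $0$ and a number at least $-\frac12$. In any summation order this gives $e_i\ge\frac12$, and hence $t=0$. So every $r_i^{b_i}$ exceeds $\frac14$, and the input wires satisfy the following invariant.

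> If $\omega$ carries $\beta$ when the circuit is run on $b$, then every neuron in $Y(\omega,1-\beta)$ is zero, and some neuron in $Y(\omega,\beta)$ is at least $\frac14$.

Assume the invariant for the inputs of a gate $g$, and let $c^*$ be their true pattern. All neurons in $U(g,c^*)$ vanish, so $y_{g,c^*}=a$ by Lemma 3. For $c\ne c^*$, the set $U(g,c)$ contains a neuron $y$ with $4y\ge1\ge a$, so $y_{g,c}=0$. Below the last level $a=1$, and the invariant passes to the outputs of $g$.

At the last level, each gate has one neuron equal to $t$ and all others equal to zero. Each output sum is therefore computed exactly, and equals $t$ times the correct bit. The simulator runs the subnetwork for $t$ and proceeds as in Lemma 1. ∎

**Block ciphers.** Suppose that $d\ge4$ and that the first level XORs each input bit with a key bit, as in AES. This level can be folded into the tables of the second. The protected network then has depth $d$, the same as the natural implementation.

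**Dense evaluation.** Only the neurons $r_i^\beta$ can overflow. Under rounding to nearest in float16, bfloat16, float32 or float64 they do not, because the largest finite number plus $\frac12$ rounds back to that number. In these settings, absent wires can safely be stored as zero weights.

## 8 Conclusion

In exact arithmetic, perfect security against real-valued queries costs no depth once a network has three hidden layers, and can cost one layer when it has only one. For circuits of lookup tables with at least three levels, one additional layer also gives security under faithful rounding.

We leave three questions open. The first is whether depth two can be preserved at polynomial size when the weights are exponentially large; Theorem 2 handles this case with one additional layer. The second is whether the overhead in Theorem 3 can be made linear in the number of neurons alone. The third is whether Theorem 3 has a floating-point analogue for arbitrary networks.
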